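# How Much Can an Oracle Gain in Metadata-based Multi-Task Bandits? Near-Tight Bounds for Gaussian Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Ge and Song study $N$ bandit tasks, each with $K$ arms and $T$ rounds, whose mean rewards follow a linear mixed model in the task metadata. They bound the price of not knowing the $d$ fixed effects by $\tilde O(\sqrt{dNTK}+NK)$, and the price of ignoring the metadata by $\tilde O(N\sqrt{KT})$. We determine both prices when a polylogarithmic factor on the oracle's regret is allowed. The random effects are Gaussian with an arbitrary known covariance, prior variances are at most the noise variance, and the benchmark is the regret $BR^*$ of the Bayes-optimal oracle. When the fixed effects are drawn from a known Gaussian prior, an explicit index policy has Bayes regret $\tilde O(BR^*+\sqrt{dNT})$. When the conditional mean rewards are bounded and have a known law on a $p$-dimensional affine subspace, an algorithm that never sees the metadata has Bayes regret $\tilde O(BR^*+N\sqrt{pT})$. The number of arms enters both comparisons only through logarithms, and every term is necessary in the worst case. Examples show that the first bound fails for Thompson sampling and that the second fails for bounded non-Gaussian random effects.

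## 1 Introduction

In a metadata-based multi-task bandit [1], an agent faces many related multi-armed bandit tasks, each described by static features. In the Gaussian version, the mean rewards of task $i$ are $r_i=\Phi_i\theta+\delta_i$. The matrix $\Phi_i$ is built from the metadata, the fixed effects $\theta$ are shared, and the random effect $\delta_i\sim\mathcal N(0,\Sigma)$ belongs to the task.

Wan, Ge and Song [1] compare algorithms with oracle-TS, which runs Thompson sampling (TS) with the true conditional prior. A modified version of their multi-task TS algorithm (MTTS) exceeds its regret by $\tilde O(\sqrt{dNTK}+NK)$. For TS baselines that ignore the metadata they give the bound $\tilde O(N\sqrt{KT})$, and they leave lower bounds open.

Both bounds are polynomial in $K$, even if the missing information is a single number. With correlated arms, this might seem unavoidable. A well-informed agent may pull poor arms because they reveal the values of good ones, and both the choice of these arms and the meaning of their rewards can depend on the missing number. We therefore ask: *how much regret can an oracle save by knowing a low-dimensional part of the mean rewards?*

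**Contribution.** We answer this question up to polylogarithmic factors, for Gaussian random effects with any known covariance whose diagonal is bounded by the noise variance.

First, we prove a lower bound on the Bayes regret of every adaptive policy under such a prior (Lemma 3). It shows that an oracle can have small regret only if the missing mean matters or some single pull is already informative.

Second, we turn this bound into an index policy with regret $\tilde O(BR^*+\sqrt{dNT})$, averaged over a bounded-variance Gaussian prior on $\theta$ (Theorem 1). When $\theta$ is known, this gives a polylogarithmic approximation, up to an additive polylogarithmic term, to the Bayes-optimal regret with correlated Gaussian arms.

Third, we limit the benefit of metadata. If the vectors $\Phi_i\theta$ are bounded and vary in $p$ dimensions, an algorithm that knows only their law attains $\tilde O(BR^*+N\sqrt{pT})$ (Theorem 2).

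Finally, we show that all terms are needed (Theorem 3), that TS cannot replace our index policy (Proposition 1), and that Gaussianity cannot be weakened to boundedness (Proposition 2).

## 2 Related Work

The closest work is [1], whose comparison with oracle-TS builds on [2]. Meta-TS [3] and the sensitivity bounds of [4] use the same benchmark. The analyses in [5, 6, 7] split the Bayes regret into a cost of learning shared parameters and a cost per task. The latter is a general upper bound in terms of dimension and prior width, and can be far above what an oracle actually pays. Both [6] and [7] point out that matching Bayesian lower bounds are lacking. We compare with the actual regret of the best oracle on the given instance.

Hiding the metadata produces a mixture prior. For finite mixtures, [8] bounds the regret of TS through the number and widths of the components. The guarantee in [9] concerns finitely many base learners and uses a regret coefficient maximized over the support of the prior. Theorem 2 allows a continuum of components and uses their average optimal regret.

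Comparisons with Bayes-optimal policies have mostly concerned independent arms. Examples are the asymptotic theory of [10] and the factor of two for the number of mistakes of TS [11]. We are not aware of an earlier polylogarithmic guarantee for regret under a general correlated Gaussian prior.

Several of our tools have earlier sources. Our index resembles the online knowledge gradient [12], with a different measure of progress. Like information-directed sampling [13], it may pull an arm only for its information, and Proposition 1 is a Gaussian version of the revealing-action examples there. Lemma 2 is a multiplicative form of Nazarov's argument on the Gaussian perimeter of convex sets [14]. The coupling in Lemma 3 is in the spirit of decoupling [15] and of adaptivity-gap proofs that run a policy on an independent instance [16]. Algorithm 2 uses probability matching with a target other than the optimal arm [17], and its analysis uses the trace–rank inequality of [18]. The instances in Theorem 3 are standard [19].

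## 3 Multi-Task Bandits and Oracles

This section fixes the model and the benchmark. There are $N$ tasks with $K\ge2$ arms each. Every task is visited $T$ times, in an arbitrary order fixed in advance. Task $i$ has metadata $x_i$ and a $K\times d$ feature matrix $\Phi_i$ with rows $\phi(x_i,a)^\top$. We use the linear mixed model (LMM)
$$
r_i=\mu_i+\delta_i,\qquad \mu_i=\Phi_i\theta,\qquad \delta_i\overset{i.i.d.}{\sim}\mathcal N(0,\Sigma),
$$
where $\Sigma$ is known and the random effects are independent of $\theta$ and the metadata. At visit $t$ to task $i$, the agent pulls $A_{i,t}$ and observes $r_{i,A_{i,t}}$ plus independent $\mathcal N(0,1)$ noise. Its Bayes regret is
$$
BR=\mathbb E\sum_{i=1}^N\sum_{t=1}^T\Big(\max_a r_{i,a}-r_{i,A_{i,t}}\Big).
$$

An *oracle* $\mathcal O$ observes $\mu_i$ and applies a single-task policy $\pi_{\mu_i}$ to task $i$. Oracle-TS is one example. The *Bayes-optimal oracle* uses the optimal $T$-round policy for the prior $\mathcal N(\mu_i,\Sigma)$, and $BR^*$ denotes its regret. Given $\theta$ and the metadata, the tasks are independent. Hence every algorithm satisfies $BR\ge BR^*$. The *multi-task regret* of [1] is $BR-BR(\text{oracle-TS})$.

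An algorithm is *blind* if it does not observe the metadata. Throughout, $c_0$ and $C$ denote positive universal constants, ties go to the smallest index, and
$$
\Lambda=2\log(8KNT),\qquad \Lambda_1=2\log(8KT).
$$

## 4 Algorithms

### 4.1 Posterior quantities

Consider visit $t$ to task $i$, and let $\mathcal H$ be the agent's history over all tasks. Given $\mathcal H$ and $\mu_i$, the vector $r_i$ is Gaussian. Its mean $\nu$ is affine in $\mu_i$, and its covariance $S$ depends only on the pull counts in task $i$. Initially $S=\Sigma$, and a pull of arm $a$ replaces $S$ by
$$
S^a=S-\frac{Se_ae_a^\top S}{1+S_{aa}}.
$$
Let $s(a,b)^2=(e_a-e_b)^\top S(e_a-e_b)$, and define $s^a(\cdot,\cdot)$ from $S^a$ in the same way. Let $A^*$ be the best arm of the task and $q^*_b=\mathbb P(A^*=b\mid\mathcal H)$. Define
$$
\Psi=\min_{o\in[K]}\sum_b q^*_b\,s(o,b),\qquad 
\gamma(a)=\sum_b q^*_b\,\big[s(o,b)-s^a(o,b)\big],\tag{1}
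$$
where $o$ in the second formula is the minimizer in the first. Thus $\Psi$ is the expected distance from a reference arm to the best arm, and $\gamma(a)\ge0$ is the reduction in that distance from one pull of $a$.

### 4.2 Unknown fixed effects

Suppose that the metadata are observed and $\theta$ has a Gaussian prior. Let
$$
w_a^2=\operatorname{var}(\nu_a\mid\mathcal H)=\operatorname{var}(r_{i,a}\mid\mathcal H)-S_{aa}.
$$
The first algorithm adds one bonus for each layer of the model.

> **Algorithm 1: Mixed-Effect Index (MEI).** At visit $t$ to task $i$:
> 1. Compute the Gaussian posterior of $r_i$, the widths $w_a$ and the gains $\gamma(a)$.
> 2. Pull an arm maximizing $\;\mathbb E[r_{i,a}\mid\mathcal H]+\tfrac{\Lambda}{3}\,t\,\gamma(a)+24\Lambda^{5/2}w_a$.

### 4.3 Hidden metadata

The second algorithm is blind and treats each task separately. It knows the law of $\mu_i$, much as the individual-TS baseline of [1] knows the marginal law of $r_i$. It imitates an oracle on a sampled task.

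> **Algorithm 2: Simulated-Oracle Sampling (SOS).** The input is an oracle $\mathcal O$. At visit $t$ to a task:
> 1. Set $n=2^{\lfloor\log_2t\rfloor}/(840\Lambda_1^3)$.
> 2. Sample $(\tilde\mu,\tilde r)$ from the posterior of $(\mu_i,r_i)$.
> 3. With probability $1/2$, pull the best arm of $\tilde r$. Otherwise simulate $\pi_{\tilde\mu}$ on $\tilde r$, and pull one of its first $\lfloor n\rfloor+1$ actions, chosen uniformly.

## 5 Regret Analysis

We now state the guarantees and the examples that limit them.

**Assumption 1.** $\Sigma_{aa}\le1$ for every arm $a$.

**Assumption 2.** The metadata are arbitrary and fixed, $\theta\sim\mathcal N(\mu_\theta,\Sigma_\theta)$ with known parameters, and $\phi(x_i,a)^\top\Sigma_\theta\,\phi(x_i,a)\le1$ for all $i,a$.

**Assumption 3.** The vector $\theta$ is fixed and the metadata are i.i.d. The law of $\mu_i$ is known, and is supported in $[-1,1]^K$ and in an affine subspace of dimension $p\ge1$.

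The matrix $\Sigma$ may be singular, and no diversity of the features is required. The dimension condition in Assumption 3 holds if $\phi$ is affine in $x\in\mathbb R^p$, or if the metadata take at most $p+1$ values.

**Theorem 1 (Unknown fixed effects).** *Under Assumptions 1 and 2,*
$$
BR(\mathrm{MEI})\le C\big(\Lambda^6\,BR^*+\Lambda^3\sqrt{dNT}+\Lambda^2\big).
$$
*If $\theta$ is known, that is, $\Sigma_\theta=0$, the middle term can be dropped.*

**Theorem 2 (Hidden metadata).** *Under Assumptions 1 and 3, SOS with any oracle $\mathcal O$ satisfies*
$$
BR(\mathrm{SOS})\le C\big(\Lambda_1^6\,BR(\mathcal O)+\Lambda_1^3\,N\sqrt{pT}\big).
$$
*Consequently, if $BR_{\rm blind}$ is the least regret of a blind algorithm, then every algorithm, even one that knows $\theta$ and sees the metadata, satisfies*
$$
BR\ \ge\ \frac{BR_{\rm blind}}{C\Lambda_1^6}-N\sqrt{pT}.
$$

The term $BR^*$ is unavoidable on every instance. The next theorem shows that the square-root terms are unavoidable in the worst case.

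**Theorem 3 (Lower bounds).** *In each case below there is an LMM with $\Sigma=0$, on which oracle-TS has zero regret, with the stated properties.*

1. *If $1\le d\le N$: Assumption 2 holds, and every algorithm that is not given $\theta$ has $BR\ge0.08\sqrt{dNT}$.*
2. *If $1\le p<\min(K,T)$: Assumption 3 holds, and every blind algorithm has $BR\ge N\sqrt{pT}/8$.*

For $K\le T$, part 2 with $p=K-1$ shows that the rate $N\sqrt{KT}$ given in [1] for meta-TS and individual-TS is tight in the worst case. Theorem 2 shows that, up to a polylogarithmic factor in regret, such a gap between an oracle and the best blind algorithm requires $p$ to be nearly $K$.

*Table 1: Bayes regret under the LMM, omitting logarithmic factors on additive terms.*

| Missing information | Bound in [1] | This paper | Worst-case lower bound |
|---|---|---|---|
| Fixed effects | $BR(\text{oracle-TS})+\sqrt{dNTK}+NK$, for fixed $\theta$ | $C\Lambda^6BR^*+\sqrt{dNT}$, averaged over $\theta$ | $BR^*$ and $\sqrt{dNT}$ |
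| Metadata | $BR(\text{oracle-TS})+N\sqrt{KT}$ | $C\Lambda_1^6BR^*+N\sqrt{pT}$ | $BR^*$ and $N\sqrt{pT}$ |

Our benchmark can be polynomially smaller than the regret of oracle-TS. In particular, Theorem 1 is false for MTTS.

**Proposition 1.** *Let $K$ be even with $4\le K\le T^{1/4}$. There is an LMM with $\|\Sigma\|\le1$, $\mu_i\in[-1,1]^K$ and known $\theta$, on which $BR^*\le CN\sqrt T$ and*
$$
BR(\mathrm{MTTS})=BR(\text{oracle-TS})\ge N\big(c_0\Lambda_1^{-5/2}\sqrt{KT}-1\big).
$$
*On this instance MEI has regret $\tilde O(N\sqrt T)$.*

Theorem 2 depends on the Gaussian shape of the random effects, and light tails alone do not suffice.

**Proposition 2.** *Let $3\le K\le T^{1/4}$. There is a model $r_i=\mu_i+\delta_i$ satisfying Assumption 3 with $p=1$, whose random effects are i.i.d., centered, independent of the metadata and supported in $[-1,1]^K$, with the following property. Some oracle has regret at most $CN\sqrt T\log T$, while every blind algorithm has regret at least $c_0N\sqrt{KT}$.*

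## 6 Discussion

Three limitations should be noted. First, our bounds multiply the oracle's regret by a polylogarithmic factor, so they do not imply the additive bound of [1]. We have not optimized this factor and do not know whether it can be a constant. Second, Theorem 1 averages over $\theta$, whereas [1] treats each fixed bounded $\theta$. Third, SOS must simulate its oracle and sample from a general posterior. Simulating oracle-TS is easy, but with the Bayes-optimal oracle Theorem 2 is only a statistical statement. MEI needs no oracle and can be run in polynomial time (Remark 1).

## A Main Proof

We first state five lemmas, whose proofs are in Appendix B, and then derive Theorems 1 and 2. Write $\zeta=1/(NT)$. We will use $\Lambda>5$ and $Ke^{-\Lambda/2}=\zeta/8$. For a reward vector $r$, let $\Delta_a=\max_br_b-r_a$. A *random arm* may depend in any way on the other random variables.

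The first lemma is a standard bound on a selected Gaussian coordinate.

**Lemma 1.** *Let $X\in\mathbb R^K$ be a centered Gaussian vector with standard deviations $\sigma_b\le2$. For every random arm $J$, we have $|\mathbb EX_J|\le\sqrt\Lambda\,\mathbb E\sigma_J+\zeta$.*

The second says that, when the greedy arm has small regret, no nearly optimal arm can owe much of its value to the Gaussian fluctuation.

**Lemma 2 (Dilation).** *Let $r\sim\mathcal N(m,S)$ with all $S_{aa}\le1$, and let $g=\mathbb E\max_ar_a-\max_am_a$. For every random arm $J$,*
$$
\mathbb E(r-m)_J\le\Lambda\,(4g+\mathbb E\Delta_J+\zeta).
$$

The next two lemmas concern a single decision point, which we describe abstractly. A *snapshot* consists of a random element $\omega$, representing what the oracle knows, and a reward vector
$$
r=\nu+Z.
$$
Here $\nu$ is an integrable function of $\omega$, and $Z\sim\mathcal N(0,S)$ is independent of $\omega$, with all $S_{aa}\le1$. Let $q^*$ be the law of the best arm $A^*$, and define $o$, $\Psi$ and $\gamma$ by (1). Put
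$$
c(a)=\mathbb E\Delta_a,\qquad \rho=\langle q^*,c\rangle,\qquad \eta(J)=\mathbb E(\nu-\mathbb E\nu)_J .
$$
Thus $\rho$ is the one-step regret of TS without $\omega$, and $\eta(J)$ is the part of the value of $J$ that is explained by $\omega$.

Fix any policy that observes $\omega$ and interacts with $r$ for $T$ rounds, and let $R$ be its Bayes regret. For a real number $0<n<T$, let $B$ be its action at a uniformly chosen time in $\{1,\dots,\lfloor n\rfloor+1\}$, and let $q^B$ be the law of $B$. Then
$$
\mathbb E\Delta_B\le R/n.\tag{2}
$$

**Lemma 3 (Lower bound for informed policies).** *In every snapshot, $\Psi\le3\rho$ and*
$$
\frac{8\Lambda R}{n}\ \ge\ \rho-3\Lambda|\eta(A^*)|-35\Lambda^3n\,\langle q^B,\gamma\rangle-5\Lambda\zeta .
$$

Lemma 2 also bounds the cost of drawing an arm from $q^B$. Combining the two bounds gives the inequality behind both algorithms.

**Lemma 4 (One-step inequality).** *Let $1\le t\le T$, $\frac{t}{1680\Lambda^3}\le n\le\frac{t}{840\Lambda^3}$ and $q=(q^*+q^B)/2$. Then*
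$$
\Big\langle q,\ c-\tfrac\Lambda3t\gamma\Big\rangle+\tfrac\Lambda3\Psi\ \le\ 12\Lambda^2\big(|\eta(A^*)|+|\eta(B)|\big)+\frac{C\Lambda^5R}{t}+21\Lambda^2\zeta .
$$

The last lemma controls $\eta$ for hidden metadata. A subscript $t$ refers to the snapshot obtained by conditioning on the history $\mathcal H_t$ before round $t$.

**Lemma 5.** *Let $N=1$ and suppose that Assumptions 1 and 3 hold. Let $J$ be a random arm determined by $(\mu,r)$ and independent randomness that the agent does not observe. Suppose that a blind algorithm satisfies $\mathbb P(A_t=a\mid\mathcal H_t)\ge\frac12\mathbb P(J=a\mid\mathcal H_t)$ for all $a$ and all $t$ in a fixed set $\mathcal T\subseteq[T]$. Then*
$$
\sum_{t\in\mathcal T}\mathbb E|\eta_t(J)|\le C\Lambda\sqrt{p|\mathcal T|}.
$$

Two observations are used in both proofs below.

First, conditioning on the history before visit $t$ to task $i$ gives a snapshot with $\omega=\mu_i$. As the informed policy we take a new run of $\pi_{\mu_i}$ on the same $r_i$, with independent noise. Let $R_{i,t}$ be its regret in this snapshot. By the tower property, $\mathbb ER_{i,t}=R_i$, the oracle's Bayes regret on task $i$.

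Second, let $\psi_t=\mathbb E\Psi_{i,t}$, where $\Psi_{i,T+1}$ is evaluated after the last visit. The reference arm of one visit is admissible at the next, and pulls in other tasks do not change $S$. Moreover, $A_{i,t}$ is independent of $A^*$ given the history. Hence $\mathbb E\gamma_{i,t}(A_{i,t})\le\psi_t-\psi_{t+1}$, and summation by parts gives
$$
\sum_{t=1}^Tt\,\mathbb E\gamma_{i,t}(A_{i,t})\le\sum_{t=1}^T\mathbb E\Psi_{i,t}.\tag{3}
$$

*Proof of Theorem 1.* Use the Bayes-optimal oracle. In each snapshot, $\nu$ is Gaussian with $w_a^2\le\operatorname{var}(r_{i,a}\mid\mathcal H)\le2$. Lemma 1 gives
$$
|\eta(A^*)|+|\eta(B)|\le2\sqrt\Lambda\,\langle q,w\rangle+2\zeta .
$$
The arm $A$ chosen by MEI minimizes $c(a)-\frac\Lambda3t\gamma(a)-24\Lambda^{5/2}w_a$. This minimum is at most the average under $q$, so Lemma 4 yields
$$
c(A)\le\tfrac\Lambda3\big(t\gamma(A)-\Psi\big)+24\Lambda^{5/2}w_A+\frac{C\Lambda^5R_{i,t}}t+45\Lambda^2\zeta .
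$$
Take expectations and sum over all visits. By (3), the first term contributes at most zero. Since $\sum_{t\le T}1/t\le\Lambda$,
$$
BR(\mathrm{MEI})\le C\Lambda^6BR^*+24\Lambda^{5/2}\,\mathbb E\sum_{i,t}w_{A_{i,t}}+45\Lambda^2 .
$$

It remains to sum the widths, which vanish if $\theta$ is known. We use the usual determinant argument. Write $\theta=\mu_\theta+\Sigma_\theta^{1/2}\xi$ with $\xi$ standard normal. Given $\theta$ and the history, a pull of arm $a$ has mean $\nu_a$, affine in $\xi$, and variance $1+S_{aa}$. It therefore multiplies the determinant of the posterior precision of $\xi$ by $1+w_a^2/(1+S_{aa})\ge1+w_a^2/2$.

The final precision is $I+X^\top V^{-1}X$. Here $X$ has $NT$ rows of norm at most one, and $V\succeq I$ is the reward covariance given $\theta$ for the realized sequence of pulls. Thus
$$
\sum_{i,t}\log\big(1+w_{A_{i,t}}^2/2\big)\le d\log(1+NT)\le d\Lambda/2 .
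$$
Since $\log(1+x)\ge x/2$ on $[0,1]$, we obtain $\sum w^2_{A_{i,t}}\le2d\Lambda$. By Cauchy–Schwarz, $\sum w_{A_{i,t}}\le\sqrt{2d\Lambda NT}$. □

**Remark 1.** The only quantity in MEI without a closed form is $q^*$. Suppose it is replaced by a Monte Carlo estimate with $\ell_1$ error $\varepsilon$. Since $s\le2$, the chosen reference arm attains the minimum in (1) within $4\varepsilon$, and its gains are computed within $2\varepsilon$. The proofs use the minimality of $o$ only in $\Psi\le3\rho$ and in (3), so each decision adds $O(\Lambda T\,\mathbb E\varepsilon)$ to the bound. With $KN^2T^4$ posterior samples, $\mathbb E\varepsilon\le1/(NT^2)$ and Theorem 1 is unchanged.

*Proof of Theorem 2.* The tasks are treated separately, so we may take $N=1$ and $\Lambda=\Lambda_1$. On the epoch $\mathcal T_j=[2^j,2^{j+1})\cap[T]$, the number $n$ in Algorithm 2 is constant and satisfies the condition of Lemma 4.

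For the analysis, run the oracle once on the true $(\mu,r)$ with independent noise. Let $B_j$ be one of its first $\lfloor n\rfloor+1$ actions, chosen uniformly. For every $t\in\mathcal T_j$, the variable $B_j$ serves as $B$ in the snapshot at time $t$, and the action of SOS has conditional law $q=(q^*+q^B)/2$. Lemma 4 and (3) give
$$
BR(\mathrm{SOS})\le C\Lambda^6BR(\mathcal O)+21\Lambda^2+12\Lambda^2\sum_j\sum_{t\in\mathcal T_j}\mathbb E\big(|\eta_t(A^*)|+|\eta_t(B_j)|\big).
$$
Lemma 5 applies to both $A^*$ and $B_j$ on $\mathcal T_j$, and $\sum_j\sqrt{|\mathcal T_j|}\le C\sqrt T$. This proves the first claim. For the second, take the Bayes-optimal oracle and use $BR\ge BR^*$. □

## B Proof of Lemmas and Propositions

### B.1 Proof of Lemma 1

We have $X_J\le\sqrt\Lambda\,\sigma_J+\sum_b(X_b-\sqrt\Lambda\sigma_b)_+$. For a standard normal $G$ and $y\ge0$,
$$
\mathbb E(G-y)_+\le e^{-y^2/2}/\sqrt{2\pi}.\tag{4}
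$$
The sum therefore has mean at most $2Ke^{-\Lambda/2}\le\zeta$. The same argument applies to $-X$. □

### B.2 Proof of Lemma 2

Let $a$ maximize $m_a$. Put $u_b=m_a-m_b\ge0$ and $X_b=(r-m)_b-(r-m)_a$. Write $X_b=\sigma_b\langle v_b,\xi\rangle$, where $\xi$ is a standard normal vector, $\|v_b\|=1$ and $0\le\sigma_b\le2$. Define
$$
f(\kappa)=\mathbb E\max_b(\kappa X_b-u_b).
$$
The maximum is nonnegative because of the term $b=a$, and $f(1)=g$. We claim that for $\kappa=1+1/\Lambda$,
$$
f(\kappa)\le5g+\zeta.\tag{5}
$$
Let $\ell=\sqrt\Lambda$ and fix a level $y>0$. Arms with $\sigma_b=0$ cannot exceed this level. For the others, put $t_b=(y+u_b)/\sigma_b$, and call $b$ *near* if $t_b\le\ell$.

**Near arms.** Suppose there is a near arm, and let $M=\max_{b\text{ near}}(\langle v_b,\xi\rangle-t_b)$. If a near arm satisfies $\kappa X_b-u_b>y$, then
$$
M>-t_b(1-1/\kappa)\ge-1/\ell .
$$
Let $E_b$ be the set of $\xi$ for which $-1/\ell<M\le0$ and $b$ is the first maximizer. Translation by $v_b/\ell$ raises the term of $b$ by $1/\ell$ and every other term by at most $1/\ell$. So $b$ remains the first maximizer. The sets $E_b+v_b/\ell$ are therefore disjoint subsets of $\{M>0\}$.

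On $E_b$ we have $\langle v_b,\xi\rangle\le t_b\le\ell$. The translation thus multiplies the Gaussian density by at least $\exp(-1-\frac1{2\Lambda})\ge\frac14$. Hence
$$
\mathbb P(M>-1/\ell)\le5\,\mathbb P(M>0)\le5\,\mathbb P\Big(\max_b(X_b-u_b)>y\Big).
$$
Integrated over $y>0$, the near arms contribute at most $5g$ to $f(\kappa)$.

**Other arms.** For each $b$, the integral of $\mathbb P(\kappa X_b>y+u_b)$ over the levels at which $b$ is not near is at most $\mathbb E(\kappa X_b-\ell\sigma_b)_+$. By (4), together with $\kappa\le1.2$ and $\kappa^{-2}\ge1-2/\Lambda$, this is at most $3e^{-\Lambda/2}$. Summing over $b$ proves (5).

Finally, $X_J-u_J=r_J-r_a$ has mean $g-\mathbb E\Delta_J$, and $\mathbb EX_J=\mathbb E(r-m)_J$. Therefore
$$
f(\kappa)\ge\mathbb E(\kappa X_J-u_J)=g-\mathbb E\Delta_J+\Lambda^{-1}\mathbb E(r-m)_J .
$$
Comparing with (5) proves the lemma. □

### B.3 Proof of Lemma 3

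Since $Z$ is symmetric and independent of $\nu$,
$$
\sqrt{2/\pi}\;s(a,b)=\mathbb E|Z_a-Z_b|\le\mathbb E|r_a-r_b|\le c(a)+c(b).
$$
Averaging over independent $a,b\sim q^*$ gives $\Psi\le\sqrt{2\pi}\,\rho\le3\rho$.

**Resampling what the policy has learned.** Let $k=\lfloor n\rfloor$. Let $\mathcal G$ be generated by $\omega$, the policy's random seed, the random time defining $B$, and the first $k$ rewards. Then $B$ is $\mathcal G$-measurable. Given $\mathcal G$, we have $r=\hat m+\hat Z$ with $\hat Z\sim\mathcal N(0,\hat S)$. If $D$ is the diagonal matrix of pull counts in the first $k$ rounds, then
$$
0\preceq S-\hat S=SD^{1/2}\big(I+D^{1/2}SD^{1/2}\big)^{-1}D^{1/2}S\preceq SDS.\tag{6}
$$

Given $\mathcal G$ and $r$, draw $W\sim\mathcal N(0,S-\hat S)$. Let $\nu'$ be a copy of $\nu$ independent of everything else, and set
$$
r'=\nu'+W+\hat Z,\qquad J=\arg\max_b r'_b .
$$
Given $\mathcal G$, the vector $W+\hat Z$ has law $\mathcal N(0,S)$. Hence $(\nu',r')$ is independent of $\mathcal G$ and has the law of $(\nu,r)$. In particular, $J$ has law $q^*$ and is independent of $\mathcal G$.

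We compute $\rho$ in two ways. From $\rho=\mathbb E(r'-\mathbb Er)_J$,
$$
\rho=\eta(A^*)+\mathbb EW_J+\mathbb E\hat Z_J .
$$
By independence, $\mathbb E\hat m_J=\langle q^*,\mathbb Er\rangle$. So the regret of $J$ on the *original* vector $r$ is
$$
\mathbb E\Delta_J=\rho-\mathbb E\hat Z_J=\eta(A^*)+\mathbb EW_J.\tag{7}
$$

**Applying the dilation lemma.** Apply Lemma 2 to $r$ and $J$ conditionally on $\mathcal G$, and let $\hat g$ be the corresponding value of $g$. Since $B$ is $\mathcal G$-measurable, (2) gives $\mathbb E\hat g\le\mathbb E\Delta_B\le R/n$. Thus $\mathbb E\hat Z_J\le\Lambda(4R/n+\mathbb E\Delta_J+\zeta)$. With (7), this gives
$$
\rho\le(\Lambda+1)\big(\eta(A^*)+\mathbb EW_J\big)+4\Lambda R/n+\Lambda\zeta.\tag{8}
$$

**Bounding $\mathbb EW_J$ by one-step gains.** Let $\sigma_b\le2$ be the standard deviation of $W_b-W_o$ given $\mathcal G$. By (6),
$$
\sigma_b^2\le\sum_aD_{aa}(S_{ab}-S_{ao})^2 .
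$$
We have $\mathbb ED_{aa}\le2nq^B_a$. Indeed, $D=0$ if $k=0$, and otherwise $\mathbb ED_{aa}\le(k+1)q^B_a$ with $k+1\le2n$. The definition of $S^a$ gives
$$
(S_{ab}-S_{ao})^2=(1+S_{aa})\big[s(o,b)^2-s^a(o,b)^2\big]\le4s(o,b)\big[s(o,b)-s^a(o,b)\big].
$$
By the inequalities of Jensen and Cauchy–Schwarz,
$$
\sum_bq_b^*\,\mathbb E\sigma_b\le\sum_bq_b^*\Big(8n\,s(o,b)\sum_aq^B_a\big[s(o,b)-s^a(o,b)\big]\Big)^{1/2}\le\sqrt{8n\Psi\langle q^B,\gamma\rangle}.
$$
Now $\mathbb EW_o=0$, and $J$ has law $q^*$ given $\mathcal G$. Lemma 1, applied conditionally to $(W_b-W_o)_b$, and the bound $\Psi\le3\rho$ yield
$$
\mathbb EW_J\le\sqrt{24\Lambda n\rho\langle q^B,\gamma\rangle}+\zeta .
$$
Substitute this into (8) and use $\Lambda+1\le1.2\Lambda$:
$$
\rho\le1.2\Lambda|\eta(A^*)|+\sqrt{\rho\cdot35\Lambda^3n\langle q^B,\gamma\rangle}+4\Lambda R/n+2.2\Lambda\zeta .
$$
The inequality $\sqrt{xy}\le(x+y)/2$ and a rearrangement finish the proof. □

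### B.4 Proof of Lemma 4

We have $\langle q^B,c\rangle=\mathbb E\Delta_B+\eta(B)+\mathbb EZ_B$. Apply Lemma 2 to $B$ conditionally on $\omega$. The corresponding $g$ has mean
$$
\mathbb E\max_a r_a-\mathbb E\max_a\nu_a\le\min_ac(a)\le\rho .
$$
Together with (2), this gives
$$
\langle q^B,c\rangle\le|\eta(B)|+4\Lambda\rho+(\Lambda+1)R/n+\Lambda\zeta .
$$
Since $\langle q^*,c\rangle=\rho$ and $\Psi\le3\rho$,
$$
\langle q,c\rangle+\tfrac\Lambda3\Psi\le4\Lambda\rho+|\eta(B)|+\Lambda R/n+\Lambda\zeta .
$$
Lemma 3 and $\langle q^B,\gamma\rangle\le2\langle q,\gamma\rangle$ give
$$
4\Lambda\rho\le12\Lambda^2|\eta(A^*)|+280\Lambda^4n\langle q,\gamma\rangle+32\Lambda^2R/n+20\Lambda^2\zeta .
$$
The claim follows from $280\Lambda^4n\le\Lambda t/3$ and $1/n\le1680\Lambda^3/t$. □

### B.5 Proof of Lemma 5

Fix $t\in\mathcal T$ and condition on $\mathcal H_t$. Let $q^J$ be the law of $J$. For $b$ in its support, put $U_{ab}=\mathbb E[\nu_a\mid J=b]-\mathbb E\nu_a$. Since $\nu$ is affine in $\mu$, the matrix $U$ has rank at most $p$.

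The matrix with entries $(q^J_aq^J_b)^{1/2}U_{ab}$ has trace $\eta_t(J)$. A squared trace is at most the rank times the squared Frobenius norm, so
$$
\eta_t(J)^2\le p\sum_aq^J_a\operatorname{var}\big(\mathbb E[\nu_a\mid J]\big).\tag{9}
$$
Let $Y_a$ be the reward that arm $a$ would return in round $t$. Then $\nu_a=\mathbb E[Y_a\mid\mu]$, and
$$
\mathbb E[\nu_a\mid J]-\mathbb E\nu_a=\big(\mathbb E[Y_a\mid J]-\mathbb EY_a\big)-\mathbb E\Big[\mathbb E[Y_a\mid J,\mu]-\mathbb E[Y_a\mid\mu]\ \Big|\ J\Big].\tag{10}
$$

Let $\bar Y_a$ be $Y_a$ clipped to $[-h,h]$, where $h=1+\sqrt{2\Lambda}$. Let $\mathcal F$ be either trivial or generated by $\mu$. The map $Y\mapsto\mathbb E[Y\mid J,\mathcal F]-\mathbb E[Y\mid\mathcal F]$ is an orthogonal projection in $L^2$. Applying Pinsker's inequality to $\bar Y_a$ therefore gives
$$
\mathbb E\big(\mathbb E[Y_a\mid J,\mathcal F]-\mathbb E[Y_a\mid\mathcal F]\big)^2\le4h^2I(J;Y_a\mid\mathcal F)+2\,\mathbb E(Y_a-\bar Y_a)^2 ,
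$$
where $I$ denotes mutual information. By (10) and Jensen's inequality,
$$
\operatorname{var}\big(\mathbb E[\nu_a\mid J]\big)\le8h^2\big[I(J;Y_a)+I(J;Y_a\mid\mu)\big]+8\,\mathbb E(Y_a-\bar Y_a)^2 .
$$

Given $\mathcal H_t$, the action $A_t$ is independent of $(\mu,J,(Y_a)_a)$, and $q^J_a\le2\mathbb P(A_t=a)$. Insert these facts into (9) and remove the conditioning:
$$
\mathbb E\eta_t(J)^2\le16p\Big(h^2\big[I(J;A_t,Y_{A_t}\mid\mathcal H_t)+I(J;A_t,Y_{A_t}\mid\mathcal H_t,\mu)\big]+\sum_a\mathbb E(|Y_a|-h)_+^2\Big).
$$
By the chain rule, each of the two information terms sums over $t$ to at most $\log K$. Unconditionally, $|\mu_a|\le1$ and $Y_a-\mu_a$ is centered Gaussian with variance at most $2$. Hence
$$
\mathbb E(|Y_a|-h)_+^2\le\int_0^\infty4y\,e^{-(y+\sqrt{2\Lambda})^2/4}\,dy\le8e^{-\Lambda/2}=\frac1{KT}.
$$
It follows that $\sum_{t\in\mathcal T}\mathbb E\eta_t(J)^2\le Cp\Lambda^2$. Cauchy–Schwarz completes the proof. □

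### B.6 Proof of Theorem 3

**Part 1.** Split the tasks into $d$ groups of size at most $\lceil N/d\rceil$, and let $n=T\lceil N/d\rceil\le2NT/d$. In group $j$, arm 1 has feature $e_j$ and all other arms have feature $0$. Take $\Sigma=0$ and $\theta\sim\mathcal N(0,I/n)$.

Give the agent in advance all $n$ potential observations of each $\theta_j$, which can only help. The posterior mean of $\theta_j$ then has law $\mathcal N(0,1/(2n))$. So the expected reward in any round is at most $(4\pi n)^{-1/2}$, whereas the expected best reward is $(2\pi n)^{-1/2}$. Therefore
$$
BR\ge NT\,\frac{1-2^{-1/2}}{\sqrt{2\pi n}}\ge0.08\sqrt{dNT}.
$$

**Part 2.** We use the following form of the argument in [19].

**Lemma 6.** *Let $2\le m\le\min(K,T)$ and $\varepsilon=\frac12\sqrt{m/T}$. Let $r=b+\varepsilon e_j$, where $j$ is uniform on $[m]$ and $b$ is a fixed vector with $b_1=\dots=b_m=\max_ab_a$. Every policy has Bayes regret at least $\sqrt{mT}/8$.*

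*Proof.* Let $T_j$ count the pulls of arm $j$. Write $\mathbb E_0$ for expectation under $r=b$ and $\mathbb E_j$ for expectation under $r=b+\varepsilon e_j$. The divergence between the two laws of the history is $\varepsilon^2\mathbb E_0T_j/2$. Pinsker's inequality gives $\mathbb E_jT_j\le\mathbb E_0T_j+\frac{T\varepsilon}2\sqrt{\mathbb E_0T_j}$. The average over $j$ is at most $T/m+T/4\le3T/4$. So the regret is at least $\varepsilon T/4$. □

Take $m=p+1$, let $x_i$ be uniform on $[m]$, and set $\phi(x,a)=2\,\mathbb I(a=x)-1$, $\theta=\varepsilon/2$ and $\Sigma=0$. For a blind algorithm, the other tasks supply only independent randomness. Lemma 6 therefore applies to each task. □

### B.7 Proof of Proposition 1

With $\theta$ known, MTTS coincides with oracle-TS. It suffices to treat one task, so let $N=1$ and $\Lambda=\Lambda_1$. Put $m=K/2$, let $y\sim\mathcal N(0,I_m)$, and define for $a\in[m]$
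$$
r_a=\varepsilon y_a,\qquad r_{m+a}=-1+\tau y_a,\qquad \tau=\frac1{4\sqrt\Lambda},\qquad\varepsilon=\frac1{12}\sqrt{\frac m{\Lambda^3T}} .
$$
Call the first $m$ arms *main* and the others *probes*. We have $\varepsilon\le\tau/15$ and $\|\Sigma\|=\varepsilon^2+\tau^2\le1$. A probe can be best only if some $y_a>4\sqrt\Lambda$, which has probability at most $\chi=Ke^{-8\Lambda}$.

**Oracle-TS.** Every action of TS has marginal law $q^*$, so $q^B=q^*$ in Lemma 3. A main reference arm has expected distance at most $\sqrt2\varepsilon+2\chi$ from $A^*$, while a probe has expected distance at least $(1-\chi)(\tau-\varepsilon)$. So $o$ is a main arm.

For main arms $a$ and $b$, the difference $s(o,b)-s^a(o,b)$ is at most $\varepsilon^3$, and it vanishes unless $a\in\{o,b\}$. By symmetry, $q_a^*\le1/m$. Hence $\langle q^*,\gamma\rangle\le2\varepsilon^3/m+4\chi$. Also $\rho\ge\varepsilon\,\mathbb E\max(y_1,y_2)\ge\varepsilon/2$ and $\eta(A^*)=0$. Lemma 3 with $n=T/2$ gives
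$$
\frac{16\Lambda R}T\ge\frac\varepsilon2-\frac{35\varepsilon}{144}-70\Lambda^3T\chi-\frac{5\Lambda}T\ge\frac\varepsilon4-\frac{6\Lambda}T .
$$
Thus $R\ge\varepsilon T/(64\Lambda)-1$, as claimed.

**A better oracle.** Pull each probe $m$ times, at expected cost at most $2m^2\le\sqrt T$. This estimates each $y_a$ with Gaussian error of variance $1/(\tau^2m)$. Then commit to the main arm with the largest estimate. Its expected gap to the best main arm is at most
$$
\frac{2\varepsilon\sqrt{2\log K}}{\tau\sqrt m}\le T^{-1/2}.
$$
By (4), the best main arm has expected gap at most $\chi$. The total regret is at most $C\sqrt T$. The statement about MEI follows from Theorem 1. □

### B.8 Proof of Proposition 2

Let $m=K-1$ and $\varepsilon=\frac12\sqrt{m/T}$. In each task, draw the metadata $x$ uniformly from $[-1,-\frac12]$ and, independently, draw $j$ uniformly from $[m]$. Set
$$
r=x\,e_K+\Big(\varepsilon e_j+\frac j{4m}e_K\Big).
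$$
Take $\delta$ to be the bracketed vector minus its mean, and let $\mu=r-\delta$. Both vectors lie in $[-1,1]^K$, and $\mu$ is affine in $x$.

An oracle pulls arm $K$ for $\lceil128m^2\log(2T)\rceil$ rounds, or until the horizon ends. It subtracts $x$ from the average reward and rounds to the nearest multiple of $1/(4m)$. This identifies $j$ with probability at least $1-1/T$, and the oracle then commits to that arm. Its regret is at most $Cm^2\log T\le C\sqrt T\log T$.

For each $j$, the event $r_K\in[-\frac34,-\frac12]$ has probability $\frac12$, and on this event $r_K$ is uniform on the interval. So on this event $j$ remains uniform even if $r_K$ is revealed. By Lemma 6, every blind algorithm has regret at least $\sqrt{mT}/16$ on each task. □

## References

[1] Wan, R.; Ge, L.; and Song, R. 2021. Metadata-based multi-task bandits with Bayesian hierarchical models. In *NeurIPS*. arXiv:2108.06422, with supplement.

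[2] Bastani, H.; Simchi-Levi, D.; and Zhu, R. 2022. Meta dynamic pricing: Transfer learning across experiments. *Management Science* 68(3).

[3] Kveton, B.; Konobeev, M.; Zaheer, M.; Hsu, C.-W.; Mladenov, M.; Boutilier, C.; and Szepesvári, C. 2021. Meta-Thompson sampling. In *ICML*.

[4] Simchowitz, M.; Tosh, C.; Krishnamurthy, A.; Hsu, D.; Lykouris, T.; Dudík, M.; and Schapire, R. E. 2021. Bayesian decision-making under misspecified priors with applications to meta-learning. In *NeurIPS*.

[5] Basu, S.; Kveton, B.; Zaheer, M.; and Szepesvári, C. 2021. No regrets for learning the prior in bandits. In *NeurIPS*.

[6] Hong, J.; Kveton, B.; Zaheer, M.; and Ghavamzadeh, M. 2022. Hierarchical Bayesian bandits. In *AISTATS*.

[7] Aouali, I.; Kveton, B.; and Katariya, S. 2023. Mixed-effect Thompson sampling. In *AISTATS*.

[8] Hong, J.; Kveton, B.; Zaheer, M.; Ghavamzadeh, M.; and Boutilier, C. 2022. Thompson sampling with a mixture prior. In *AISTATS*.

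[9] Afshar, A.; Zhang, Y.; and Pacchiano, A. 2026. Bayesian online model selection. arXiv:2602.17958.

[10] Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15(3).

[11] Sellke, M.; and Valiant, G. 2026. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

[12] Ryzhov, I. O.; Powell, W. B.; and Frazier, P. I. 2012. The knowledge gradient algorithm for a general class of online learning problems. *Operations Research* 60(1).

[13] Russo, D.; and Van Roy, B. 2018. Learning to optimize via information-directed sampling. *Operations Research* 66(1).

[14] Nazarov, F. 2003. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer.

[15] de la Peña, V. H.; and Giné, E. 1999. *Decoupling: From Dependence to Independence*. Springer.

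[16] Gupta, A.; Nagarajan, V.; and Singla, S. 2017. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*.

[17] Russo, D.; and Van Roy, B. 2022. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research* 47(4).

[18] Russo, D.; and Van Roy, B. 2016. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.

[19] Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).
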